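# A SHORT CONVERGENCE PROOF FOR THE TSENG–BERTSEKAS RELAXATION METHOD UNDER A CORRECTED CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

Consider the dual coordinate ascent method of Tseng and Bertsekas, with inexact line search and essentially cyclic or Gauss–Southwell order, for a problem with linear inequality constraints. The cost is strictly convex, lower semicontinuous, cofinite, and continuous on its effective domain. We give a short, elementary proof that the primal iterates converge to the solution and the dual values to the optimal cost, provided that the domain is polyhedral near one feasible point. Parts (b) and (c) of the Tseng–Bertsekas theorem follow as published. Part (a) follows under a property of their constraint qualification that their own proof uses. An explicit example shows that, without this property, the published part (a) is false.

**1. Introduction.** Minimizing a strictly convex cost subject to linear constraints leads to a differentiable dual problem, which can be attacked one multiplier at a time. Convergence is delicate, because the multipliers may be unbounded and the dual optimum need not be attained. Tseng and Bertsekas [11, Proposition 1] treated costs that are neither differentiable nor separable. Their proof uses six lemmas, a separate argument for each of three conclusions, and an appendix on duality. It relies on semicontinuity of directional derivatives, recession functions, generators of tangent cones, and convex bifunctions.

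The classical analyses of Bregman [2] and Censor and Lent [3] treat differentiable costs, and take the needed boundedness and limit properties of the Bregman distance as hypotheses. These hypotheses are restrictive: for a Legendre function continuous on a compact domain, Pauwels [5] showed that they force the domain to be a polytope. Tseng [10] and Kiwiel [4] developed frameworks for wider classes of dual ascent methods. We know of no earlier short proof in the generality of [11].

Our proof rests on one observation. Since the dual value never decreases, the affine functions $v\mapsto\langle p^r,Av-b\rangle$ defined by the multipliers $p^r$ have a common upper bound of linear growth on a polyhedron containing the domain. Evaluating this bound at the primal iterate gives compactness. Evaluating it at an extrapolation of that iterate closes the duality gap, and all three conclusions follow. None of the four tools listed above is needed, and strong duality comes out as a consequence. The additional hypotheses of [11] for convergence of the dual values are also unnecessary.

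One correction cannot be avoided. The constraint qualification printed in [11] admits a degenerate case in which primal convergence fails. We replace it with a condition that holds whenever the set identity used in the proof of [11] is valid. The precise relation is given in §3.

Several ingredients are known, and are reproved here. The ascent identity, the residual argument of Lemma 4, and the use of Hölder's inequality in §6 come from [11]. Lemma 2 is a version of a known property of Bregman distances; see [4, Lemma 2.16] and [9]. The extrapolation step is related to the reflection in a polyhedral domain used by Pauwels [5, Lemma 4], who combines it with Lemma 1 of [11]. We have not had the full texts of [4] and [10] at hand, and claim no priority over them for the strengthened conclusions.

The problem is stated in §2, and the algorithm and main result in §3. Two facts about affine minorants are proved in §4, and convergence in §5. In §6 the same proof is applied to strongly convex costs. The appendices concern only the published constraint qualification and are not used in the convergence proof.

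**2. Problem description.** The problem is

$$\textbf{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax\ge b,$$

where $f:\Re^m\to(-\infty,\infty]$, $A$ is an $n\times m$ matrix, and $b\in\Re^n$. Put $C_f=\{x\mid f(x)<\infty\}$ and $X=\{x\mid Ax\ge b\}$. Norms are Euclidean. We write cl, int, ri and aff for closure, interior, relative interior and affine hull. The assumption on the cost is that of [11].

ASSUMPTION A. *The function $f$ is strictly convex and lower semicontinuous, its restriction to $C_f$ is continuous, and its conjugate $f^*(t)=\sup_x\{\langle t,x\rangle-f(x)\}$ is finite everywhere (that is, $f$ is cofinite).*

The constraint qualification of [11], and the one used here, are as follows.

ASSUMPTION B. *$C_f=P\cap Q$, where $P$ and $Q$ are convex, $\mathrm{cl}(P)$ is polyhedral, and $P\cap\mathrm{ri}(Q)\cap X\ne\varnothing$.*

ASSUMPTION B′. *There are a polyhedral set $G\supset C_f$ and a point $y\in C_f\cap X$ such that all points of $G$ sufficiently near $y$ belong to $\mathrm{cl}(C_f)$.*

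The finite convex function $f^*$ is bounded on balls, so $f$ grows superlinearly:

$$f(x)\ge c\|x\|-\max_{\|t\|\le c}f^*(t)\qquad\text{for every } c>0. \tag{2.1}$$

Hence (P), when feasible, has a unique solution $x^*$. Likewise, the minimum in

$$q(p)=\min_x\{f(x)-\langle p,Ax-b\rangle\} \tag{2.2}$$

is attained at a unique point $x(p)$. The dual problem **(D)** is to maximize $q$ over $p\ge0$. The function $q$ is finite and concave, hence continuous. Substituting $x^*$ in (2.2) gives

$$q(p)\le f(x^*)\qquad\forall\,p\ge0. \tag{2.3}$$

For $p\ge0$ define $d(p)=b-Ax(p)$ and the residuals

$$\rho_i(p)=\big|p_i-\max\{0,p_i+d_i(p)\}\big|=\big|\min\{p_i,-d_i(p)\}\big|.$$

We always have $\rho_i\le|d_i|$, and $\rho_i\le p_i$ when $d_i\le0$. The vector $d(p)$ is the gradient of $q$, although the proof does not use this fact.

**3. Relaxation algorithm.** Fix $\delta\in(0,1)$ and $p^0\ge0$.

RELAXATION ITERATION. Select an index $s$ and let $\beta=d_s(p)$.

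- If $\beta>0$, raise $p_s$ to any value at which $0\le d_s\le\delta\beta$.
- If $\beta<0$ and $p_s>0$, lower $p_s$ to any nonnegative value at which $\delta\beta\le d_s\le0$, or to zero if $d_s<\delta\beta$ there.
- Otherwise leave $p$ unchanged.

The method of [11] stops when all residuals vanish. In that event we let it continue with idle iterations in cyclic order.

Let $p^r$ be the iterates and $s^r$ the selected indices. Write $x^r,d^r,q^r,\rho^r$ for the values of $x,d,q,\rho$ at $p^r$. We use only two properties of a step:

$$\theta_r:=\langle p^{r+1}-p^r,d^{r+1}\rangle\ge0,\qquad 
\rho^r_{s^r}\le\frac{\|d^{r+1}-d^r\|}{1-\delta}+\sqrt{\theta_r/\delta}. \tag{3.1}$$

The first is immediate from the signs. For the second, let $s=s^r$. An idle step has $\rho_s^r=0$. If $|d_s^{r+1}|\le\delta|d_s^r|$, then $(1-\delta)\rho^r_s\le|d_s^{r+1}-d_s^r|$. In the remaining case $p_s^{r+1}=0$ and $d_s^{r+1}<\delta d_s^r<0$, so $\theta_r\ge\delta p_s^r|d_s^r|\ge\delta(\rho_s^r)^2$.

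The indices obey one of two rules.

ASSUMPTION C1 (essentially cyclic order). *For some $T$ and all $r$, every index occurs among $s^r,\dots,s^{r+T}$.*

ASSUMPTION C2 (Gauss–Southwell order). *For some $\omega\in(0,1]$ and all $r$, $\rho^r_{s^r}\ge\omega\max_i\rho_i^r$.*

PROPOSITION 1. *Let Assumptions A and B′ hold, together with C1 or C2. Then:*

(a) *$x^r\to x^*$.*

(b) *$q(p^r)\to f(x^*)$.*

(c) *If $\mathrm{int}(X)\cap C_f\ne\varnothing$, then $\{p^r\}$ is bounded and all its limit points solve* (D).

Proposition 1 of [11] asserts these conclusions under B in place of B′. For (b), it also assumes that $\mathrm{cl}(C_f)$ is polyhedral and that the directional derivatives of $f$ are bounded near $x^*$.

*The published parts (b) and (c) are contained in our result.* If (P) is feasible and $\mathrm{cl}(C_f)$ is polyhedral, then B′ holds with $G=\mathrm{cl}(C_f)$. If $\mathrm{int}(X)$ meets $C_f$, it also meets $\mathrm{ri}(C_f)$, and B′ holds with $G=\mathrm{aff}(C_f)$.

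*The published part (a) needs a correction.* Its proof asserts that, at a feasible limit point $\bar x$,

$$C_f\ \text{ and }\ \mathrm{cl}(P)\cap Q\ \text{ coincide in a neighborhood of }\bar x. \tag{3.2}$$

Appendix A shows that B implies B′ if (3.2) holds at even one point of $C_f\cap X$. It also shows that B alone implies B′ unless $P$ is not closed and $Q$ misses $\mathrm{ri}(P)$. Appendix B shows that in this exceptional case the published conclusion can fail.

**4. Technical preliminaries.** Assumptions A and B′ are in force throughout §§4–6. The first lemma is the linear bound described in the introduction.

LEMMA 1. *For each $c\le f(y)$ there is an $M>0$ such that every affine function $\ell$ with $c+\ell\le f$ and $\ell(y)\ge0$ satisfies*

$$\ell(v)\le M(1+\|v-y\|)\qquad\forall\,v\in G.$$

PROOF. Choose an open ball $U$ about $y$, of radius $\epsilon\le1$, such that $G\cap U\subset\mathrm{cl}(C_f)$ and $f\le f(y)+1$ on $C_f\cap U$. By lower semicontinuity, $f\le f(y)+1$ on $G\cap U$. Given $v\in G$, put $\mu=\epsilon/(1+\|v-y\|)$. Then $z=(1-\mu)y+\mu v$ lies in $G\cap U$, so

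$$\mu\ell(v)\le\ell(z)\le f(z)-c\le f(y)+1-c .$$

Take $M=(f(y)+1-c)/\epsilon$. Q.E.D.

LEMMA 2. *Let $\{u^r\}$ and $\{v^r\}$ lie in a compact subset of $C_f$. Let $h_r\le f$ be affine functions with $h_r(u^r)=f(u^r)$ and $f(v^r)-h_r(v^r)\to0$. Then $u^r-v^r\to0$.*

PROOF. Applying $h_r\le f$ at the midpoint gives

$$f(u^r)+f(v^r)-2f\big((u^r+v^r)/2\big)\le f(v^r)-h_r(v^r).$$

By continuity on $C_f$, every limit point $(u,v)$ of $\{(u^r,v^r)\}$ satisfies $f(u)+f(v)\le2f((u+v)/2)$. Strict convexity forces $u=v$. Q.E.D.

**5. Convergence analysis for strictly convex costs.** Define the affine functions

$$\ell_r(v)=\langle p^r,Av-b\rangle,\qquad h_r(v)=q^r+\ell_r(v).$$

By (2.2) and $p^r\ge0$,

$$h_r\le f,\qquad h_r(x^r)=f(x^r),\qquad \ell_r\ge0\ \text{ on }X. \tag{5.1}$$

Since $q^{r+1}=f(x^{r+1})+\langle p^{r+1},d^{r+1}\rangle$ and $h_r(x^{r+1})=q^r-\langle p^r,d^{r+1}\rangle$, we have the ascent identity

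$$q^{r+1}-q^r=\big[f(x^{r+1})-h_r(x^{r+1})\big]+\theta_r. \tag{5.2}$$

Both terms on the right are nonnegative. Thus $q^r$ is nondecreasing and, by (2.3), convergent, and both terms tend to zero. In particular $q^0+\ell_r\le f$, so Lemma 1 gives

$$\ell_r(v)\le M(1+\|v-y\|)\qquad\forall\,v\in G,\ \forall\,r. \tag{5.3}$$

LEMMA 3. *For any order of relaxation, $\{x^r\}$ lies in a compact subset of $C_f$, $x^{r+1}-x^r\to0$, and $\rho^r_{s^r}\to0$.*

PROOF. Taking $v=x^r$ in (5.3) gives

$$f(x^r)=q^r+\ell_r(x^r)\le f(x^*)+M(1+\|x^r-y\|).$$

By (2.1) with $c=M+1$, the sequence $\{x^r\}$ is bounded. Hence $f(x^r)$ is bounded above, and lower semicontinuity puts the closure of $\{x^r\}$ in $C_f$. The bracket in (5.2) tends to zero, so Lemma 2 gives $x^{r+1}-x^r\to0$. Therefore $d^{r+1}-d^r\to0$, and (3.1) gives the last assertion. Q.E.D.

LEMMA 4. *Under C1 or C2, $\rho^r\to0$.*

PROOF. Under C2 this follows at once from Lemma 3. Under C1, given $i$ and $r$, let $k\le r+T$ be the first iteration from $r$ onward with $s^k=i$. Then $p_i^k=p_i^r$, so

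$$\rho_i^r\le\rho_i^k+|d_i^k-d_i^r|\le\rho^k_{s^k}+\|A\|\sum_{j=r}^{k-1}\|x^{j+1}-x^j\|. \tag{5.4}$$

The right side tends to zero by Lemma 3. Q.E.D.

PROOF OF PROPOSITION 1. We begin with (b), which implies the other two parts.

(b) Choose a subsequence along which $\rho^r\to0$ and $x^r\to\bar x\in C_f$, and take all limits along it. Then $d^r\to\bar d=b-A\bar x$. Since $\min\{p_i^r,-d_i^r\}\to0$, we have $\bar d\le0$, and $p_i^r\to0$ whenever $\bar d_i<0$. Thus

$$\bar x\in X,\qquad \ell_r(\bar x)=-\langle p^r,\bar d\rangle\to0 .$$

Fix $N>0$ and put $v^r=\bar x+N(x^r-\bar x)$. Then $v^r\in G$ for large $r$. Indeed, an inequality defining $G$ that is active at $\bar x$ holds at $v^r$ because it holds at $x^r$. The finitely many others hold eventually because $v^r\to\bar x$. By (5.3),

$$N\ell_r(x^r)=\ell_r(v^r)+(N-1)\ell_r(\bar x)\le M(1+\|\bar x-y\|)+o(1).$$

As $N$ is arbitrary, $\limsup\ell_r(x^r)\le0$. Consequently

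$$\lim q^r=\lim\big[f(x^r)-\ell_r(x^r)\big]\ge f(\bar x)\ge f(x^*).$$

By monotonicity and (2.3), the whole sequence $\{q^r\}$ tends to $f(x^*)$.

(a) By (5.1) and (b), $0\le f(x^*)-h_r(x^*)\le f(x^*)-q^r\to0$. Apply Lemma 2 with $u^r=x^r$ and $v^r=x^*$.

(c) Let $w\in\mathrm{int}(X)\cap C_f$. By (5.1),

$$\sum_i p_i^r(Aw-b)_i=\ell_r(w)\le f(w)-q^0 .$$

All terms are nonnegative, so $p_i^r$ is bounded whenever $(Aw-b)_i>0$. If $(Aw-b)_i=0$, then the $i$th row of $A$ and $b_i$ both vanish, because $w$ is interior to $X$. In that case $d_i\equiv0$ and $p_i$ never changes. Finally, each limit point $\bar p$ has $q(\bar p)=f(x^*)$ by (b), and so solves (D) by (2.3). Q.E.D.

Polyhedrality of $G$ was used only to place $v^r$ in $G$. If B′ is replaced by mere feasibility, Lemmas 1–4 remain valid with $G=C_f$. Hence $\{x^r\}$ is still bounded and its limit points are feasible.

**6. Convergence analysis for strongly convex costs.** As in [11, §6], suppose that for some $\sigma>0$ and $\gamma>1$,

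$$f(v)-f(x)-f'(x;v-x)\ge\sigma\|v-x\|^\gamma\qquad\forall\,x,v\in C_f, \tag{6.1}$$

where $f'$ is the directional derivative. The cycles may then grow in length.

ASSUMPTION C3. *There are integers $0=\tau_1<\tau_2<\cdots$ with $\sum_k(\tau_{k+1}-\tau_k)^{1-\gamma}=\infty$ such that every index is selected in each block $\tau_k\le r<\tau_{k+1}$.*

In this setting, [11, Proposition 2] obtains convergence of the whole primal sequence only under further hypotheses. With B′ these are not needed.

PROPOSITION 2. *Under Assumptions A, B′, C3 and condition (6.1), all three conclusions of Proposition 1 hold.*

PROOF. The proof of Proposition 1 uses the order of relaxation only to find a subsequence along which $\rho^r\to0$. By (5.1), $h_r(v)\le f(x^r)+f'(x^r;v-x^r)$. Hence (5.2) and (6.1) give $\sum_r\|x^{r+1}-x^r\|^\gamma<\infty$. Let $\lambda_k=\sum_{\tau_k\le r<\tau_{k+1}}\|x^{r+1}-x^r\|$. By Hölder's inequality,

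$$\sum_k(\tau_{k+1}-\tau_k)^{1-\gamma}\lambda_k^\gamma\le\sum_r\|x^{r+1}-x^r\|^\gamma<\infty .$$

So $\lambda_k\to0$ along a subsequence. Along it, $\rho^{\tau_k}\to0$ by Lemma 3 and (5.4), applied within the $k$th block. Q.E.D.

**Appendix A.** We show that B implies B′ in each of the following cases:

(i) $P$ is closed;

(ii) $\mathrm{ri}(P)\cap Q\ne\varnothing$;

(iii) property (3.2) holds at some $\bar x\in C_f\cap X$.

Under B, case (ii) is automatic when $C_f$ has an interior point, since the open set $\mathrm{ri}(Q)$ then meets $P$ and hence $\mathrm{ri}(P)$.

We use the line segment principle [8, Theorem 6.1]: if $D$ is convex, $u\in\mathrm{cl}(D)$ and $v\in\mathrm{ri}(D)$, then $(1-\lambda)u+\lambda v\in\mathrm{ri}(D)$ for $0<\lambda\le1$.

Let $G=\mathrm{cl}(P)\cap\mathrm{aff}(Q)$ and $y\in P\cap\mathrm{ri}(Q)\cap X$. The points of $G$ near $y$ lie in $\mathrm{cl}(P)\cap Q$. In case (i) this set is $C_f$. In case (ii) it is contained in $\mathrm{cl}(C_f)$, as one sees by joining each of its points to a point of $\mathrm{ri}(P)\cap Q$. In case (iii), replace $y$ by $(1-\lambda)\bar x+\lambda y$. For small $\lambda>0$, this point remains in $P\cap\mathrm{ri}(Q)\cap X$ and is interior to the neighborhood in (3.2). Thus B′ holds in each case.

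**Appendix B.** We give a problem satisfying A and B, and a run satisfying both C1 and C2, whose primal iterates converge to a nonoptimal point. The run uses exact line searches, which the iteration permits for every $\delta$. Like Powell's nonconvex example [7], it cycles through three coordinates, but here the multipliers spiral to infinity. A different failure of convex coordinate descent, nonconvergence of the iterates, appears in [1]. The classical convergence theory of such methods is described in [6].

Let $m=5$, $n=3$, $Ax=(x_1,x_2,x_3)$ and $b=0$. Let $e_j$ be the unit vectors of $\Re^3$, with $j$ read modulo 3. Numbering the iterations from $r=1$, define

$$\pi^r=r^2e_r+(r+1)^2e_{r+1}+(r+2)^2e_{r+2},\qquad u^r=\frac{e_{r+1}}{r+1}-\frac{e_r}{r},$$

$$p^r=100\,\pi^r,\qquad x^r=\big(u^r,\ 9-1/r,\ 0\big).$$

Let $S$ be the closed convex hull of $\{0,x^1,x^2,\dots\}$. Put $f(x)=\|x\|^2/2$ on $S$ and $f(x)=\infty$ elsewhere. Assumption A holds, and $x^*=0$. Assumption B holds with

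$$P=S\cup\{x\mid x_5>0\},\qquad Q=\{x\mid x_5=0\}.$$

Indeed, $P$ is convex, its closure is a half-space, $P\cap Q=S$, and $0\in P\cap\mathrm{ri}(Q)\cap X$.

We claim that $x(p^k)=x^k$ for all $k$. Since $x(p^k)$ is the projection of $A^{\mathrm T}p^k$ onto $S$, it suffices to prove

$$\langle x^k,x^k-x\rangle\le\langle p^k,A(x^k-x)\rangle \tag{B.1}$$

for $x=0$ and for $x=x^r$, $r\ne k$. We have $\langle\pi^k,u^k\rangle=1$ and $\|x^k\|^2\le83$, which settles $x=0$. For $x=x^r$, the right side of (B.1) is $100g$, where $g=1-\langle\pi^k,u^r\rangle$.

Choose $j\in\{k-1,k,k+1\}$ congruent to $r$ modulo 3. The coefficient of $e_{r+1}$ in $\pi^k$ is $(j+1)^2$, and that of $e_r$ is at least $j^2$. Hence

$$g\ge1-\frac{(j+1)^2}{r+1}+\frac{j^2}{r}=\frac{(j-r)^2}{r(r+1)}\ge0 .$$

Moreover, $g\ge(k-r)/(kr)$ when $k>r$. For $k\ge r+2$ this holds because $j-r\ge3$, so that $(j-r)^2\ge j-r+1\ge k-r$. For $k=r+1$ it holds because $g=(r+3)^2/r-r>1$.

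Since $\|u^r\|\le\sqrt2/r$, the left side of (B.1) satisfies

$$\langle x^k,x^k-x^r\rangle\le\frac2{k^2}+\frac2{kr}+\Big(9-\frac1k\Big)\Big(\frac1r-\frac1k\Big).$$

For $r>k$ this is at most $4/k^2-8/(k(k+1))\le0$. For $r<k$ it is at most $13(k-r)/(kr)\le100g$. This proves the claim.

It follows that $d(p^r)=e_r/r-e_{r+1}/(r+1)$. The passage from $p^r$ to $p^{r+1}$ raises only the coordinate $s\equiv r$, and changes $d_s$ from $1/r$ to $0$. It is therefore a valid relaxation iteration. The order is cyclic, so C1 holds. The three residuals are $1/r$, $1/(r+1)$ and $0$, and the first belongs to the selected coordinate, so C2 holds with $\omega=1$. Nevertheless,

$$x^r\to(0,0,0,9,0)\ne x^*.$$
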